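# How Much Secret Key Is Lost When a Pair of Broadcast Channels Carries Its Own Discussion

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahmadi and Safavi-Naini bounded the secret-key capacity $C_{sk}$ of a pair of broadcast channels by $U=\max I(X;Y|Z)$, and asked for a tighter bound when the channels are stochastically degraded with independent components. For such channels, $U$ is the key rate with free public discussion. We prove a new upper bound for independent components that holds for any number of rounds. We use it to determine $C_{sk}$, within a constant factor, for a family of $N$-ary pulse-position channels used in both directions. In this family, $C_{sk}$ can tend to zero while $U$ tends to infinity and is almost the whole Shannon capacity. When the eavesdropper's channel is the same as the legitimate one, $C_{sk}$ can be as small as $(1+o(1))\ln U$. We also prove a general lower bound. Together these results show that the largest value of $U/C_{sk}$ is $\Theta(\ln N/\ln\ln N)$ among pairs that use the same $N$-input channel in both directions, have independent components, are degraded in favor of the legitimate receivers, and have $U\ge1/N$.

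## I. Introduction

In Secret Key Establishment (SKE), Alice and Bob use noisy resources to agree on a key that is hidden from an eavesdropper, Eve. Wyner [3] and Csiszár and Körner [4] treated a single Discrete Memoryless Broadcast Channel (DMBC) $X\to(Y,Z)$. Maurer [5] and Ahlswede and Csiszár [6] added free public discussion. If $Y$ and $Z$ are independent given $X$, the key capacity then equals $U=\max I(X;Y|Z)$. Rate-limited discussion about a given source was studied in [7] for one message, and in [8] for interactive protocols against an eavesdropper without side information.

Ahmadi and Safavi-Naini [1], [2] removed the public channel. Their *2DMBC* setup has one DMBC in each direction, and every use of either is counted. They proved a two-round lower bound $L$ and the upper bound $U$. For stochastically degraded DMBCs with independent channels (*sd-2DMBC*), they gave a capacity formula under the restriction that one party sends i.i.d. symbols. They left open a tighter upper bound without this restriction.

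The closest later converse that we know is due to Gohari and Kramer [9, Theorem 1]. It has one term for each available channel, and the term of a public channel can be taken to be zero. It therefore remains valid under free discussion and cannot go below $U$ on the pairs studied here.

A very weak backward channel can obviously keep the key rate below $U$. We focus on *symmetric* pairs, which have the same DMBC in both directions. Each party can then talk at a rate of at least $U$, and one might expect a constant fraction of $U$ to be achievable. We show that this is false.

### A. Our work

1) We prove an upper bound for 2DMBCs with independent channels (Theorem 1). It allows arbitrary inputs and any number of rounds, and it can be far below $U$.

2) We apply it to symmetric pairs of pulse-position channels with $N$ slots. The false-alarm probability is $q$ for the legitimate receiver and $\theta q$ for Eve. For large $N$, with $qN$ and $\theta qN$ between $\ln N$ and $\sqrt N$, we prove
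$$C_{sk}=\Theta\big(g(\theta\ln N)\big),\qquad g(u)=\ln(1+u)+u\ln(1+1/u),$$
whereas $U=\ln(\theta qN)+O(1)$ (Theorem 2). On this family, the bound $L$ is within a constant factor of the capacity without any i.i.d. restriction.

3) For symmetric sd-2DMBCs with $N$ inputs that are degraded in favor of the legitimate receivers and have $U\ge1/N$, we show that two rounds achieve $\Omega(U\ln\ln N/\ln N)$ (Theorem 3). By 2), this guarantee has the best possible order, even with unlimited interaction.

The converse combines known tools. Comparing a protocol with one in which the views are independent given Eve's view is the idea of [10], [11]. Our channel condition is a form of reverse hypercontractivity [12], written with couplings as in [13] and tensorized by Marton's method [14]; see [15] for other converses based on such inequalities. The new step is to resample Eve's noise without changing her joint distribution with the channel inputs, and to charge this change to the entropy of those inputs. The lower bounds apply the protocol of [1] to Bloom filters [16], and one step adapts an argument of Verdú and Han [17].

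### B. Notation

Logarithms are natural and rates are in nats. We write $D(\cdot\|\cdot)$ for relative entropy, $d(\cdot\|\cdot)$ for its binary version, and $h$ for binary entropy. Let $\varphi(r)=r\ln r-r+1$. A Markov chain is written $Q_1\leftrightarrow Q_2\leftrightarrow Q_3$. The constants $c,c_1,c_2$, and those in $O,\Omega,\Theta$, are positive and absolute.

### C. Paper organization

Section II fixes the model and recalls the known bounds. Section III states our results, Section IV proves them, and Section V concludes.

## II. Model, Definitions, and Existing Results

All alphabets are finite. A DMBC has *independent channels* if $P_{YZ|X}(y,z|x)=W(y|x)W_E(z|x)$. It is *stochastically degraded in favor of the legitimate receiver* if $W_E$ is $W$ followed by some channel, and *in favor of Eve* if the reverse holds.

A protocol makes $n$ channel uses, whose directions are fixed in advance. Each input is a randomized function of its sender's past. We write $X^n,Y^n,Z^n$ for all inputs, legitimate outputs and Eve's outputs, in time order. At the end one party, say Bob, computes a key $S$ and the other computes $\hat S$.

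**Definition 1** ([1], [2]). A rate $R$ is achievable if, for every $\delta>0$, some protocol satisfies
$$H(S)>n(R-\delta),\qquad \Pr(\hat S\ne S)<\delta,\qquad H(S|Z^n)>(1-\delta)H(S).$$
The secret-key capacity $C_{sk}$ is the supremum of achievable rates.

As usual, the key alphabet has size at most $e^{\Lambda n}$, with $\Lambda$ independent of $\delta$. This convention is needed for Fano's inequality.

Let $C_b$ be the Shannon capacity from Bob to Alice, written $C$ for a symmetric pair. The bounds of [1] are $L\le C_{sk}\le U$, where $U$ is the larger of the two values of $\max_{P_X}I(X;Y|Z)$. We need only the following part of the lower bound.

**Lemma 1** (from [1, Theorem 1]; see also [7]). *Suppose the forward DMBC has independent channels and $C_b>0$. For any $k\ge1$, any distribution of a forward input block $X^k$, and any function $V$ of $Y^k$, a two-round protocol achieves*
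$$\frac{I(V;X^k|Z^k)}{k+H(V|X^k)/C_b}.\tag{1}$$
*For $k=1$, this rate is at most $L$.*

Indeed, with $n_f$ forward and $n_b$ backward uses, the protocol of [1] asymptotically yields $n_f[I(V;X)-I(V;Z)]=n_fI(V;X|Z)$ nats of key whenever $n_fI(V;Y|X)<n_bC_b$. Applying it to blocks gives (1).

## III. Statement of Main Results

### A. An upper bound for any number of rounds

The following condition says that Eve can imitate the legitimate output, even after its distribution has been changed to an arbitrary $Q$.

**Definition 2.** Let $\Delta,\lambda\ge0$. A DMBC with independent channels is *$(\Delta,\lambda)$-imitable* if some channel $T$ from $\mathcal Z$ to $\mathcal Y$ has the following property. For every input $x$ and every distribution $Q$ on $\mathcal Y$, there is a distribution $\pi(y,z)$ with marginals $Q$ and $W_E(\cdot|x)$ such that
$$\sum_{y,z}\pi(y,z)\ln\frac{\pi(y,z)}{W_E(z|x)T(y|z)}\le(1+\lambda)D\big(Q\|W(\cdot|x)\big)+\Delta.\tag{2}$$

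**Theorem 1.** *If both DMBCs have independent channels and at most $N$ inputs, and both are $(\Delta,\lambda)$-imitable, then*
$$C_{sk}\le\Delta+\lambda\ln N.$$

### B. The secret-key capacity of pulse-position pairs

**Definition 3.** The channel $\mathrm{PPM}(N,q)$ has input $x\in\{1,\dots,N\}$. Its output is a set that contains $x$, and contains each other element independently with probability $q$. The *$(N,q,\theta)$ pair* is the symmetric 2DMBC with independent channels $W=\mathrm{PPM}(N,q)$ and $W_E=\mathrm{PPM}(N,\theta q)$.

This is pulse-position modulation with false alarms. A receiver can add false alarms locally, so the pair is an sd-2DMBC.

**Theorem 2.** *Let $N$ exceed an absolute constant, let $qN$ and $\theta qN$ lie in $[\ln N,\sqrt N]$, and put $u=\theta\ln N$. The $(N,q,\theta)$ pair satisfies*
$$|U-\ln(\theta qN)|\le\ln2,\qquad c\,g(u)\le L\le C_{sk}\le7g(u).$$
*Moreover:*

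*(i) As $u\to\infty$, we have $\ln u-2\ln\ln u-O(1)\le L\le C_{sk}\le\ln(1+u)+7$.*

*(ii) As $u\to0$ with $qN=N^{o(1)}$, both $L$ and $C_{sk}$ equal $(1+o(1))\,u\ln(1/u)$.*

Since $U\le C\le\ln(1/q)$, as shown in Section IV-B, we obtain two extreme examples.

**Corollary 1.** *Let $q=N^{-1/2}$ and $N\to\infty$. For both $\theta=1/\ln^2N$ and $\theta=1$, we have $U=(\frac12-o(1))\ln N=(1-o(1))C$. In the first case $C_{sk}\to0$. In the second, where all four component channels are identical, $C_{sk}=(1+o(1))\ln U$.*

### C. A general lower bound

**Theorem 3.** *Let the forward DMBC have $N\ge3$ inputs and independent channels, and be stochastically degraded in favor of Bob. Suppose that $U_f=\max I(X_f;Y_f|Z_f)$ satisfies $1/N\le U_f\le C_b$. Then a protocol with at most two rounds achieves the rate*
$$c\,U_f\,\frac{\ln\ln N}{\ln N}.$$

For a symmetric sd-2DMBC, the condition $U_f\le C_b$ is automatic, because $I(X;Y|Z)=I(X;Y)-I(Y;Z)$. Theorem 3 and the case $\theta=1$ of Corollary 1 thus show how far the upper bound of [1] can be improved.

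**Corollary 2.** *Consider the symmetric sd-2DMBCs with $N$ inputs that are degraded in favor of the legitimate receivers and have $U\ge1/N$. The supremum of $U/C_{sk}$ over these pairs is $\Theta(\ln N/\ln\ln N)$.*

The direction of degradedness matters. For $q=N^{-1/2}$ and $\theta=N^{-1/2}\ln N$, Theorem 2 gives $U/C_{sk}=N^{1/2-o(1)}$.

## IV. Proofs

### A. Proof of Theorem 1

Let $A$ consist of $\hat S$ and the symbols that Alice sends and receives. Define $B$ likewise for Bob, with $S$. The joint distribution is
$$P(a,b,z^n)=\alpha(a)\beta(b)\,W^n(y^n|x^n)\,W_E^n(z^n|x^n).\tag{3}$$
Here $\alpha(a)$ is the product of the conditional probabilities of Alice's choices given her past, and $\beta(b)$ is the same for Bob. Each factor of $W^n$, $W_E^n$ and, below, $T^n$ belongs to the DMBC used at that time.

For fixed $x^n$, (3) splits into an Alice factor, a Bob factor and an Eve factor. Hence $A$, $B$ and $Z^n$ are mutually independent given $X^n$. Also $P(x^n,y^n)\le W^n(y^n|x^n)$, so
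$$D_0:=\mathbb E\ln\frac{P(Y^n|X^n)}{W^n(Y^n|X^n)}\le H(X^n)\le n\ln N.\tag{4}$$

**Resampling Eve's view.** Let $\pi_i$ be the distribution given by Definition 2 for the input $x_i$ and $Q=P_{Y_i|X^n=x^n,Y^{i-1}=y^{i-1}}$. Keep $(A,B)$ unchanged. Given them, draw $\tilde Z_1,\dots,\tilde Z_n$ independently, with $\tilde Z_i\sim\pi_i(\cdot|Y_i)$. Then
$$P(y^n,\tilde z^n|x^n)=\prod_i\pi_i(y_i,\tilde z_i).$$
Summing over $y_n,y_{n-1},\dots,y_1$ in this order leaves $W_E^n(\tilde z^n|x^n)$. So $(X^n,\tilde Z^n)$ is distributed as $(X^n,Z^n)$. By (2) and the chain rule,
$$\mathbb E\ln\frac{P(Y^n,\tilde Z^n|X^n)}{W_E^n(\tilde Z^n|X^n)\,T^n(Y^n|\tilde Z^n)}\le(1+\lambda)D_0+n\Delta.\tag{5}$$

**Comparison with a relayed execution.** Run the same strategies, but let Eve receive each symbol and forward it through $T$. This gives the probability distribution
$$P^*(a,b,z^n)=\alpha(a)\beta(b)\,W_E^n(z^n|x^n)\,T^n(y^n|z^n).$$
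Every factor depends only on $(a,z^n)$ or only on $(b,z^n)$. Thus $A\leftrightarrow Z^n\leftrightarrow B$ under $P^*$, and
$$I(A;B|\tilde Z^n)\overset{(a)}\le D(P_{AB\tilde Z^n}\|P^*)\overset{(b)}\le\lambda D_0+n\Delta\overset{(c)}\le n(\Delta+\lambda\ln N).\tag{6}$$
Inequality (a) holds because conditional mutual information is the least divergence from such a Markov chain. For (b), the factors $\alpha\beta$ cancel, so the divergence equals the left side of (5) minus $D_0$. Inequality (c) is (4).

**Bounding the key.** Draw $S'$ from $P_{S|X^n}$, independently of everything else given $X^n$. By the conditional independence in (3), $(S',\tilde Z^n)$ is distributed as $(S,Z^n)$, and $(S',\hat S)$ as $(S,\hat S)$. For $\delta\le1/2$, Fano's inequality and (6) give
$$\begin{aligned}H(S|Z^n)=H(S'|\tilde Z^n)&\le H(S'|\hat S)+H(\hat S|S)+I(\hat S;S|\tilde Z^n)\\&\le2h(\delta)+2\delta\Lambda n+n(\Delta+\lambda\ln N).\end{aligned}$$
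The left side exceeds $n(1-\delta)(R-\delta)$. Divide by $n$ and let $\delta\to0$. ∎

### B. Proof of Theorem 2

**The values of $C$ and $U$.** If $X$ is uniform on a set, its posterior is uniform on the received elements of that set. For $F\sim\mathrm{Bin}(m-1,p)$ we have $\mathbb E[1/(1+F)]\le1/(mp)$. Jensen's inequality then gives
$$\ln(mp)\le\mathbb E\ln(1+F)\le\ln(1+mp).\tag{7}$$
The uniform input shows that
$$C\ge\ln N-\ln(1+qN)\ge\tfrac13\ln N.\tag{8}$$
Each row of $W$ has divergence $\ln(1/q)$ from the i.i.d. Bernoulli$(q)$ distribution, so $U\le C\le\ln(1/q)$.

For the uniform input, (7) gives $H(X|Z)\ge\ln(\theta qN)$ and $H(X|Y,Z)\le\ln(1+\theta q^2N)\le\ln2$. For every input, $H(X|Z)\le\mathbb E\ln|Z|\le\ln(2\theta qN)$. This proves the claim about $U$.

**Upper bound.** We first treat one slot that carries no pulse.

**Lemma 2.** *Let $q\le t_1<1$ and $\kappa=\theta t_1<r_0<1$. Define $t_0$ by $\theta q\,t_1+(1-\theta q)t_0=q$, and put*
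$$\lambda=\max\Big\{\frac{\kappa}{r_0-\kappa},\ \frac{\theta}{\varphi(r_0)}\ln\frac1{1-t_1}\Big\}.$$
*For every $p\in[0,1]$ there are $a_0,a_1\in[0,1]$ such that $\theta q\,a_1+(1-\theta q)a_0=p$ and*
$$\Phi:=\theta q\,d(a_1\|t_1)+(1-\theta q)\,d(a_0\|t_0)\le(1+\lambda)\,d(p\|q).$$

*Proof.* We have $(1-\theta q)t_0=(1-\kappa)q$, and hence $(1-\kappa)q\le t_0\le q\le t_1$.

*Case 1: $p\ge q$.* Write $p=q+\gamma(1-q)$ and take $a_z=t_z+\gamma(1-t_z)$. Then $a_1\ge a_0\ge(1-\kappa)p$. The second derivatives of $d(a_z\|t_z)$ and $d(p\|q)$ in $\gamma$ are, respectively,
$$\frac{1-t_z}{(1-\gamma)a_z}\qquad\text{and}\qquad\frac{1-q}{(1-\gamma)p}.$$
The weighted average of $1-t_z$ is $1-q$. All the divergences vanish at $\gamma=0$, together with their first derivatives. Integrating twice gives $\Phi\le d(p\|q)/(1-\kappa)$, and $1/(1-\kappa)\le r_0/(r_0-\kappa)\le1+\lambda$.

*Case 2: $r_0q\le p\le q$.* Take $a_1=t_1$ and $a_0=(p-\kappa q)/(1-\theta q)$. Since $p$ is an average of $a_0$ and $t_1\ge p$, we have $0<a_0\le p$. Therefore
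$$\frac{\partial^2\Phi}{\partial p^2}=\frac1{(p-\kappa q)(1-a_0)}\le\frac{r_0}{r_0-\kappa}\cdot\frac1{p(1-p)}.$$
Integrate twice from $p=q$.

*Case 3: $p=rq$ with $r\le r_0$.* Take $a_z=rt_z$. The function $t\mapsto d(rt\|t)$ is convex and vanishes at $0$. So $d(a_0\|t_0)\le(t_0/q)\,d(p\|q)$, and the second term of $\Phi$ is at most $d(p\|q)$. The first term is at most $\theta q\ln\frac1{1-t_1}$. This is at most $\lambda\,d(p\|q)$, because $d(p\|q)\ge q\varphi(r)\ge q\varphi(r_0)$. ∎

Let $T$ act independently on the slots, turning the bit $z$ into $1$ with probability $t_z$. To check (2), we may assume that $x\in Y$ almost surely under $Q$, since otherwise the right side is infinite. Slot $x$ then contributes $\ln(1/t_1)$ to the left side.

Couple the other slots one at a time. In each, apply Lemma 2 with $p$ equal to the conditional probability under $Q$ of a $1$, given the earlier slots of $Y$. Draw Eve's bit $z$ as a fresh Bernoulli$(\theta q)$ variable, and the legitimate bit as Bernoulli$(a_z)$. Both marginals are correct. By the chain rule, the DMBC is $(\ln(1/t_1),\lambda)$-imitable.

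Choose $t_1=1/(1+u)$. For large $N$, we have $q(1+u)\le(1+\ln N)/\sqrt N\le1$ and $\kappa\le1/\ln N\le1/4$. Take $r_0=1/2$. Then $\kappa/(r_0-\kappa)\le4\theta t_1\le4\theta\ln\frac1{1-t_1}$, and $1/\varphi(1/2)<7$. Theorem 1 gives
$$C_{sk}\le\ln(1+u)+7u\ln(1+1/u)\le\min\{7g(u),\ \ln(1+u)+7\}.$$

For (ii), fix any $r_0\in(0,1)$. Since $\kappa\le\theta\le u$, the second term in the definition of $\lambda$ is the larger one for small $u$. Hence $C_{sk}\le g(u)/\varphi(r_0)$. The upper bound in (ii) follows, because $\varphi(r_0)\to1$ as $r_0\to0$ and $g(u)\sim u\ln(1/u)$ as $u\to0$.

**Lower bound.** Fix $M$ disjoint bins of $w$ slots each. Bob's variable $V=(V_1,\dots,V_M)$ has $V_j=1$ if $Y$ meets bin $j$, and $V_j=0$ otherwise. We use Lemma 1 with $k=1$, and the inequality $h(p)\le p\ln(e/p)$.

*Case 1: $u\ge u_0$, for a large absolute constant $u_0$.* Put
$$m=u/\ln^2u,\qquad w=\lfloor1/(qu)\rfloor,\qquad M=\lceil m/(\theta qw)\rceil.$$
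Since $qu\le1$, we have $1/(2u)\le qw\le1/u$. It follows that $\theta qw\le1$ and
$$m\le\theta qMw\le m+1\le u\le\theta qN.$$
In particular, the bins fit in the alphabet. Let $X$ be uniform on their union.

By (7), $H(X|Z)\ge\ln m$. The input is one of the elements of $Z$ that lie in bins with $V_j=1$. The expected number of these is at most $1+\theta qw+(\theta qMw)(qw)\le3$. Thus $I(V;X|Z)\ge\ln(m/3)$. Moreover,
$$H(V|X)\le Mqw\ln\frac e{qw}\le\frac{2m}\theta\ln(2eu).$$
By (8), $H(V|X)/C=O(1/\ln u)$. So (1) gives $L\ge\ln u-2\ln\ln u-O(1)$. This proves (i), and gives $L\ge g(u)/2$ if $u_0$ is large enough.

*Case 2: $u\le u_0$.* Put $\nu=\theta qMw$ and $b=(1-q)^w$. Our choices will have $\nu\le1$. Then $Mw\le N/2$, and the set $\mathcal O$ of slots outside the bins satisfies $\theta q|\mathcal O|\ge1$. With probability $\varepsilon$ let $X$ be uniform on the bins, and otherwise let it be uniform on $\mathcal O$.

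Let $\mathcal E$ be the event that $X\in\mathcal O$ and that $Z$ has exactly one element in the bins, say in bin $j$. Then $\Pr(\mathcal E)\ge(1-\varepsilon)\nu(1-\nu)$. On $\mathcal E$, Bayes' rule gives
$$\rho:=\Pr(X\in\mathcal O|Z)\le\frac{Mw\,|Z\cap\mathcal O|}{\varepsilon|\mathcal O|}.$$
Since $\mathbb E[\,|Z\cap\mathcal O|\mid\mathcal E]\le1+\theta q|\mathcal O|\le2\theta q|\mathcal O|$, we get $\mathbb E[\rho|\mathcal E]\le2\nu/\varepsilon$.

On $\mathcal E$, the probability of $V_j=0$ is $b$ given $(X,Z)$, and $b\rho$ given $Z$ alone. Also $d(b\|b\rho)\ge b\ln(1/\rho)-b$. By data processing and Jensen's inequality, if $\varepsilon\ge2e\nu$ then
$$I(V;X|Z)\ge(1-\varepsilon)(1-\nu)\,\nu b\,\ln\frac{\varepsilon}{2e\nu}.$$
The cost satisfies
$$H(V|X)\le Mb\Big(1+\frac{qw}{1-q}\Big)\le\frac{\nu b}\theta\cdot\frac{1+1/(qw)}{1-q}.$$
Substituting in (1),
$$L\ge\frac{(1-\varepsilon)(1-\nu)\ln\dfrac{\varepsilon}{2e\nu}}{\dfrac1{\nu b}+\dfrac{1+1/(qw)}{(1-q)\,\theta C}}.\tag{9}$$

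First take $\varepsilon=1/2$, $w=\lceil1/q\rceil$ and $M=\lceil(\ln N)/c_0\rceil$, where $c_0=200(1+u_0)$. For large $N$, we have $b\ge e^{-4}$ and $u/c_0\le\nu\le4u/c_0\le1/50$. The logarithm in (9) is then at least $\ln(1+1/u)$, and the denominator is $O(1/u)$ by (8). Hence $L=\Omega(u\ln(1+1/u))$, which is $\Omega(g(u))$ for $u\le u_0$.

For (ii), note that $u\to0$ forces $N\to\infty$. Put $s=\ln(1/u)$ and take
$$\varepsilon=1/s,\qquad w=\lceil(\ln s)/(2q)\rceil,\qquad M=\lceil(s\ln N)/(qw)\rceil.$$
Then $\nu=(1+o(1))us\to0$ and $b=s^{-1/2+o(1)}$, so $1/(\nu b)=o(1/u)$. Since $qN=N^{o(1)}$, (8) gives $\theta C\ge(1-o(1))u$. The numerator of (9) is $(1-o(1))s$. Therefore $L\ge(1-o(1))\,u\ln(1/u)$. ∎

### C. Proof of Theorem 3

We restrict a block of inputs to a random set of candidates, chosen so that Bob and Eve are often left with short and almost disjoint lists. Bob's variable $V$ is the set of fingerprints of his list.

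**Reduction to identical channels.** Fix an input distribution that attains $U_f$. Let $Y'$ be an independent copy of $Y$ given $X$, and generate $Z$ from $Y'$. Then
$$U_f\le I(X;Y,Y'|Z)=[I(X;Y)-I(X;Z)]+I(X;Y|Y').$$
If the bracket is at least $U_f/2$, wiretap coding [4] proves the theorem. Otherwise, give $Y'$ to Eve and rename it $Z$. By data processing, $I_0:=I(X;Y|Z)=I(X;Y)-I(Y;Z)$ is at most $U_f$. We may thus assume
$$W_E=W,\qquad \frac1{2N}\le\frac{U_f}2\le I_0\le\min\{C_b,\ln N\}.$$

**A variance bound.** Let $\imath(\cdot\,;\cdot)$ denote information density, and put
$$J=\imath(X;Y)-\imath(Y;Z)=\ln\frac{P(X|Y,Z)}{P(X|Z)}.$$
Then $\mathbb EJ=I_0$ and $\mathbb Ee^J\le\mathbb E[1/P(X|Z)]\le N$.

For all $r\ge0$, we have $r\ln^2r\le c_1(1+\max\{0,\ln r\})\varphi(r)$. Indeed, the ratio of the two sides is continuous, with finite limits at $0$, $1$ and $\infty$. Take $r$ to be the density of $P_{XYZ}$ with respect to $P_{X|Z}P_{YZ}$, under which $\varphi(r)$ has mean $I_0$. The event $e^J\le N^4$ then contributes at most $c_1(1+4\ln N)I_0$ to $\mathbb EJ^2$. Since $(\ln^2r)/r$ decreases for $r\ge N^4$, its complement contributes at most $16(\ln^2N)/N^3\le32I_0$. Hence
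$$\mathbb EJ^2\le c_2I_0\ln N.\tag{10}$$

Let $m(x)=\mathbb E[\imath(x;Y)|X=x]\ge0$. The variable $J'=\imath(X;Z)-\imath(Y;Z)$ is distributed as $J$, and $Y,Z$ are i.i.d. given $X$. So
$$\mathbb E\big(\imath(X;Y)-m(X)\big)^2=\tfrac12\mathbb E(J-J')^2\le2c_2I_0\ln N.\tag{11}$$

**Choice of a set of blocks.** For a large absolute constant $K$, put
$$k=\lceil K(\ln N)/I_0\rceil,\qquad \ell=kI_0/5,\qquad\mu=\lfloor\sqrt{kI_0}\rfloor,\qquad\eta=\mu^{-1/2}.$$
From now on, $X,Y,Z$ denote i.i.d. blocks of length $k$, so that $\imath$, $J$ and $m$ are sums of $k$ terms. By (10), (11) and Chebyshev's inequality, the event
$$|\imath(X;Y)-m(X)|\le\ell\quad\text{and}\quad J\ge4\ell$$
fails with probability at most $75c_2/K\le1/80$.

By Markov's inequality, applied twice, the blocks $x$ with conditional failure probability at most $1/20$ and with $m(x)\le4k\ln N$ have total probability at least $1/2$. Group them by the value of $j=\lfloor m(x)/\ell\rfloor$. There are at most $20(\ln N)/I_0+1\le41N^2$ groups, so some group $\mathcal A$ has $P(\mathcal A)\ge1/(82N^2)$. With $\tau=(j-2)\ell$, every $x\in\mathcal A$ satisfies
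$$\Pr\big(\imath(x;Y)\ge\tau+\ell,\ \ \imath(Y;Z)\le\tau\ \big|\ X=x\big)\ge19/20.\tag{12}$$

Now condition on $X\in\mathcal A$, and write $\tilde P$ for the resulting distribution. Probabilities and expectations below refer to $\tilde P$, while $\imath$ remains the same function as before. Define
$$G=\mathbf 1\{\imath(Y;Z)\le\tau\},\qquad\omega=G\sum_x\tilde P(x|Z)\,\mathbf 1\{\imath(x;Y)\ge\tau+\ell\}.$$
We have $\tilde P(x|z)\le P(x|z)/P(\mathcal A|z)$ and $\sum_xP(x|z)e^{\imath(x;y)}=e^{\imath(y;z)}$. Thus $\omega\le e^{-\ell}/P(\mathcal A|Z)$, and
$$\mathbb E\omega\le e^{-\ell}/P(\mathcal A)\le82N^2e^{-\ell}\le\mu^{-2}.\tag{13}$$
The last inequality holds for large $K$, since $\mu^2\le5\ell$ and $\ell\ge(K/5)\ln N$.

**Encoding.** For $x\in\mathcal A$, let $\rho(x)>0$ be a median of $\tilde P(x|Y)$ given $X=x$, and let $\sigma(x)=\min\{1,\mu\rho(x)\}$. Form a set $\mathcal C$ that contains $X$, and contains each other $x\in\mathcal A$ independently with probability $\sigma(x)$. Let $f:\mathcal A\to\{1,\dots,\mu^2\}$ be an independent, uniformly random function. Bob's list and variable are
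$$\mathcal L=\{x\in\mathcal C:\ \tilde P(x|Y)\ge\rho(x),\ \imath(x;Y)\ge\tau+\ell\},\qquad V=f(\mathcal L).$$
Every $x$ that meets the first condition has $\sigma(x)\le\mu\tilde P(x|Y)$. Hence $\mathbb E|\mathcal L|\le1+\mu$.

**Secrecy analysis.** Put $\xi(x)=\tilde P(x|Z)/\sigma(x)$ and $\Xi=\sum_{x\in\mathcal C}\xi(x)$. Let $P_0$ be the distribution of a set that contains each $x\in\mathcal A$ independently with probability $\sigma(x)$. Given $X=x$, the set $\mathcal C$ has probability $P_0(\mathcal C)\mathbf 1\{x\in\mathcal C\}/\sigma(x)$. This has two consequences:

- The posterior of $X$ given $(Z,\mathcal C,f)$ is $\xi/\Xi$ on $\mathcal C$.
- The pair $(Z,\mathcal C)$ has density $\Xi$ with respect to $\tilde P_Z\times P_0$, so $\Pr(\Xi<\eta)\le\eta$.

Draw $X'$ from this posterior, independently of everything else given $(Z,\mathcal C)$. We distinguish $X$ from $X'$ by the event
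$$\mathcal T(x)=\{f(x)\in V,\ \ G=1,\ \ \xi(x)\le\eta^2,\ \ \Xi\ge\eta\}.$$
Take $K$ large enough that $\eta\le1/20$.

*The true input.* Given $X$, the events $\tilde P(X|Y)\ge\rho(X)$ and $\tilde P(X|Z)\le\rho(X)$ are independent, and each has probability at least $1/2$. From their intersection, remove the outcomes where the event in (12) fails, where $\omega>1/\mu$, or where $\Xi<\eta$. On what remains, $X\in\mathcal L$, $G=1$ and $\tilde P(X|Z)\le\omega\le1/\mu$. Therefore
$$\xi(X)=\max\Big\{\tilde P(X|Z),\ \frac{\tilde P(X|Z)}{\mu\rho(X)}\Big\}\le\frac1\mu=\eta^2.$$
By (12), (13) and Markov's inequality,
$$\Pr(\mathcal T(X))\ge\tfrac14-\tfrac1{20}-\eta^2-\eta\ge\tfrac1{10}.$$

*The resampled input.* The event $\mathcal T(X')$ can occur in three ways.

1. $X'=X$. This has probability at most $\eta$, because $\xi(X)/\Xi\le\eta$ on $\mathcal T(X)$.
2. $X'\in\mathcal L\setminus\{X\}$. Averaging over $\mathcal C$ given $(X,Y,Z)$ and using (13), this has probability at most
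$$\frac1\eta\,\mathbb E\Big[G\sum_{x\in\mathcal C\setminus\{X\}}\xi(x)\mathbf 1\{\imath(x;Y)\ge\tau+\ell\}\Big]\le\frac{\mathbb E\omega}\eta\le\eta^3.$$
3. $X'\notin\mathcal L$ but $f(X')\in f(\mathcal L)$. Since $f$ is independent of $(X',\mathcal L)$, this has probability at most $(1+\mu)/\mu^2\le2\eta^2$.

Hence $\Pr(\mathcal T(X'))\le2\eta$, and
$$\begin{aligned}I(V;X|Z,\mathcal C,f)&\overset{(a)}\ge I(V,G;X|Z,\mathcal C,f)-\ln2\\&\overset{(b)}\ge\frac1{10}\ln\frac1{2\eta}-2\ln2\ \overset{(c)}\ge\ \frac{\ln\mu}{40}.\end{aligned}$$
Inequality (a) holds because $G$ is one bit. For (b), the mutual information is the divergence between the distributions of $(X,V,G,Z,\mathcal C,f)$ and $(X',V,G,Z,\mathcal C,f)$. We apply data processing to the test $\mathcal T$ and use $d(p\|p')\ge p\ln(1/p')-\ln2$. Inequality (c) holds for large $K$.

**Rate analysis.** Fix a value of $(\mathcal C,f)$ for which the conditional information is at least $(\ln\mu)/40$. This conditioning selects a distribution of the input block, leaves the channel unchanged, and makes $V$ a function of $Y$. Since $V$ is a subset of $\{1,\dots,\mu^2\}$, we have $H(V|X)\le\mu^2\le kI_0\le kC_b$. Lemma 1 now gives the rate $(\ln\mu)/(80k)$. The theorem follows from $\ln\mu\ge\frac12\ln\ln N$, $k\le(K+1)(\ln N)/I_0$ and $I_0\ge U_f/2$. ∎

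## V. Conclusion

We gave an upper bound for 2DMBCs with independent channels that holds for any number of rounds and can be far below the public-discussion rate $U$. For the pulse-position pairs of Theorem 2, it meets the two-round lower bound of Ahmadi and Safavi-Naini within a constant factor. For symmetric sd-2DMBCs that favor the legitimate receivers and have $U\ge1/N$, the worst-case loss relative to $U$ is a factor of $\Theta(\ln N/\ln\ln N)$. We have not determined the constant in this ratio, whether the condition $U\ge1/N$ can be removed, or the worst-case loss when the channels favor Eve.
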